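\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\bv}{\bm{v}}
\newcommand{\T}{\bm{t}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Orth}{\R^n_{+,0}}
\newcommand{\J}{\mathcal{J}}

\title{A short proof of the causality criteria for\\
Multimode Stochastic Shortest Path problems.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Multimode Stochastic Shortest Path problem on a finite graph, the controller
picks a set of successor nodes and then any probability distribution on that set,
at a positive cost that is continuous in the distribution.
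Vladimirsky gave three criteria (for concave, for smooth homogeneous, and for twice
continuously differentiable costs) under which Dijkstra-like and Dial-like methods
solve such a problem. We derive all three from one fact: a non-negative function on
the orthant that strictly increases in one variable can vanish only where that
variable is zero. No Lagrange multipliers or convex envelopes are needed.
We also verify both methods directly from the definition of the value function.
At the endpoint of the concave criterion, the strict inequality originally stated
must be read as a non-strict one. We show that the stated bucket width is valid
nonetheless.
\end{abstract}

\section{Introduction.}
\label{s:intro}

A Stochastic Shortest Path (SSP) problem asks how to steer a Markov chain to a target
at the least expected cost. Its value function is usually approximated by an
iteration that need not terminate \cite{BT}. When the transitions are deterministic
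and the costs are positive, the label-setting methods of Dijkstra \cite{Dijkstra} and
Dial \cite{Dial} find the exact answer in one pass. They carry over to an SSP if some
optimal policy moves only to nodes of smaller value \cite[Vol.~II]{Bertsekas}
(smaller by a fixed margin, in the case of Dial's method). This property is known as
\emph{causality}, and the difficulty is to recognize it before solving the problem.

Tsitsiklis \cite{Tsitsiklis} established causality for two discretizations of the
Eikonal equation, and Sethian and Vladimirsky \cite{SV} did so on acute meshes.
Vladimirsky \cite{V} then introduced Multimode SSPs (MSSPs), for which no geometry is
needed. The main result of \cite{V} consists of three explicit criteria on the
transition cost, each implying causality, and the resulting applicability of
label-setting methods. The criteria have separate proofs there. The first uses the
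minimizers of a concave function. The second computes a Kuhn--Tucker multiplier by
means of Euler's identity. The third equates two formulas for that multiplier and
applies Taylor's theorem.

Our purpose is to replace these by one short argument. Subtract the optimal value
from the objective, and extend the difference from the probability simplex to the
orthant with degree of homogeneity one. The resulting function is non-negative and
vanishes at the optimal controls. If the value of the $j$-th successor is too large,
each of the three criteria makes this function strictly increasing in its $j$-th
variable. All of its zeros then have $j$-th coordinate zero, which is causality.
Section~\ref{ss:criteria} gives the details.

The ingredients have precedents. The closest work is that of Gaspard and
Vladimirsky \cite{GV}, who obtained a derivative-free criterion for a larger class of
SSPs. They compare a control with its ``oblique projection'', in which one successor
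is deleted and the other probabilities are rescaled. Our Lemma~\ref{lem:main} is a
strict, homogeneous form of that comparison; it does without the relaxed actions and
convexified costs of \cite{GV}. The homogeneous extension appears in the last remark
of \cite[\S3.3]{V}, where it is used to relate two of the criteria after they have
been proved. Monotonicity of a norm along two stencil directions is Mirebeau's
definition of an acute angle \cite[Definition~1.1]{Mirebeau}, from which he derives
causality in the plane. What we add is the use of this monotonicity as the entire
proof of all three criteria, in any dimension and for costs that need not be convex.

The passage from causality to the algorithms is not written out in \cite{V}. It rests
there on the existence and uniqueness theory of \cite{BT} and on an exercise in
\cite{Bertsekas}. In Section~\ref{ss:global} we prove it without either, by applying
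Dijkstra's classical argument to truncated labels. Truncation is also how Mirebeau and
Mouheb \cite{MM} formulate the causality of abstract schemes. Other abstract
correctness theorems for Dijkstra's method can be found there and in \cite{SMPH}.

Section~\ref{s:setting} fixes the notation, and Section~\ref{s:causality} contains the
whole proof. Section~\ref{s:HJB} recovers the bucket width of \cite{V} for acute
meshes.

\section{The Multimode Stochastic Shortest Path Problem.}
\label{s:setting}

Let $\Orth$ be the non-negative orthant and $\e_1,\dots,\e_n$ the canonical basis of
$\R^n$. For $\zeta\in\Orth$ we put $|\zeta|=\zeta_1+\dots+\zeta_n$, and we write
$\Xi_n=\{\xi\in\Orth : |\xi|=1\}$. The Euclidean norm is denoted by $\|\cdot\|$.

An MSSP has a finite set of nodes $X$ and an absorbing, cost-free target $\T\in X$.
Each node $\x\ne\T$ has a finite non-empty list of \emph{modes}. A mode is a tuple
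$m=(\z_1,\dots,\z_n)$ of distinct nodes other than $\x$, whose length $n\ge1$ may
depend on $m$. A \emph{control} at $\x$ is a pair $(m,\xi)$ with arbitrary
$\xi\in\Xi_n$. It moves the process to $\z_j$ with probability $\xi_j$, and its
\emph{successors} are the $\z_j$ with $\xi_j>0$. Its cost $C^m(\x,\xi)$ is positive
and continuous in $\xi$. By compactness, all these costs have a common positive lower
bound.

A \emph{policy} $\pi=(\mu_0,\mu_1,\dots)$ prescribes the control $\mu_k(\x)$ at node
$\x$ and time $k$. It is \emph{stationary} if all $\mu_k$ coincide. If $\y_k$ is the
state and $c_k$ the cost paid at time $k$, the expected cost and the \emph{value
function} are
\[
\J(\x,\pi)=E\Big[\sum_{k\ge0}c_k \,\Big|\, \y_0=\x\Big],
\qquad
U(\x)=\inf_\pi \J(\x,\pi)\in[0,+\infty].
\]
A policy is \emph{optimal} if it attains $U(\x)$ for every $\x$. An optimal stationary
policy $\mu$ is \emph{consistently $\Delta$-improving} if $U(\x)>U(\z)+\Delta$ for
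every $\x\neq\T$ and every successor $\z$ of $\mu(\x)$.

\subsection{Label-setting methods.}

Both methods keep a set $P$ of \emph{accepted} nodes, whose labels $u$ no longer
change. Initially $P=\{\T\}$ and $u(\T)=0$. Each node $\x\in L=X\setminus P$ carries
the tentative label
\begin{equation}
\label{eq:label}
u(\x)=\min\Big\{C^m(\x,\xi)+\sum_{j:\,\xi_j>0}\xi_j\,u(\z_j)
\;:\; \text{all successors of $(m,\xi)$ lie in $P$}\Big\},
\end{equation}
where $\min\emptyset=+\infty$. Let $\ell=\min_{L}u$. If $\ell=+\infty$ (in particular,
if $L$ is empty), the method stops. Otherwise:
\begin{itemize}
\item the \emph{Dijkstra-like} method accepts one node of $L$ with label $\ell$;
\item the \emph{Dial-like} method with bucket width $\Delta>0$ accepts all nodes of
$L$ whose labels lie in the interval $[k\Delta,(k+1)\Delta)$, $k\in\mathbb{Z}$, that
contains $\ell$.
\end{itemize}
The labels \eqref{eq:label} are then updated and the step is repeated. In both cases,
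every node being accepted satisfies $u(\x)\le\ell+\Delta$, with any $\Delta\ge0$
allowed in the first case.

\section{Causality of Multimode Problems.}
\label{s:causality}

Fix a node $\x$ and one of its modes $m$, and write $C(\xi)=C^m(\x,\xi)$. For a vector
$W\in\Orth$ of values at the nodes of $m$, put
\[
F(\xi,W)=C(\xi)+\sum_{i=1}^n\xi_iW_i,
\qquad
V=\min_{\xi\in\Xi_n}F(\xi,W).
\]

\begin{definition}
Let $\delta\in\R$. The mode is \emph{absolutely $\delta$-causal} if, for every
$W\in\Orth$ and every minimizer $\xi^*$ of $F(\cdot,W)$,
\[
\xi^*_j>0\quad\Longrightarrow\quad V>W_j+\delta .
\]
It is \emph{weakly $\delta$-causal} if the same holds with the conclusion
$V\ge W_j+\delta$.
\end{definition}

For $\delta\ge0$, the first notion is that of \cite{V}. It implies the second, which
is all that the algorithms need.

\subsection{From causal modes to label-setting.}
\label{ss:global}

The following theorem contains the corollary in \cite[\S3.2]{V}.

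\begin{theorem}
\label{thm:global}
Suppose that each mode $m$ of each node is weakly $\delta_m$-causal with
$\delta_m\ge0$, and let $\Delta$ be the least of the $\delta_m$.
\begin{enumerate}
\item[(a)] The Dijkstra-like method ends with $u=U$. If $\Delta>0$, so does the
Dial-like method with bucket width $\Delta$. An optimal stationary policy exists.
\item[(b)] If each mode is absolutely $\delta_m$-causal and $\T$ can be reached from
every node, then every optimal stationary policy is consistently $\Delta$-improving.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) When $\x$ is accepted, let $\mu(\x)$ be a control attaining \eqref{eq:label}.
Define $\mu$ arbitrarily at nodes that are never accepted. From an accepted node,
$\mu$ moves only to nodes accepted earlier. By induction,
$u(\x)=\J(\x,\mu)\ge U(\x)$ for every accepted $\x$.

For the reverse inequality, consider a step at which $u=U$ on $P$, as is true
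initially. Put
\[
w=u\ \text{ on }P,\qquad w=\min\{u,\ \ell+\Delta\}\ \text{ on }L .
\]
Take $\x\in L$, a mode of $\x$, and a minimizer $\xi^*$ for $W_j=w(\z_j)$. If all
successors of $\xi^*$ lie in $P$, then $V\ge u(\x)\ge w(\x)$. If a successor $\z_j$
lies in $L$, then $V\ge w(\z_j)+\Delta\ge\ell+\Delta\ge w(\x)$. Hence
\begin{equation}
\label{eq:sub}
w(\x)\le C^m(\x,\xi)+\sum_j\xi_j\,w(\z_j)
\qquad\text{for all $\x\in L$ and all controls $(m,\xi)$ at $\x$.}
\end{equation}
Let $\pi$ have finite expected cost from $\x\in L$. Since the costs have a positive
lower bound, the first time $\tau$ at which the process is in $P$ is almost surely
finite. Apply \eqref{eq:sub} at each time before $\min\{\tau,N\}$ and let
$N\to\infty$. As $w$ is bounded and equals $U$ on $P$, we get
\[
w(\x)\le E\Big[\sum_{k<\tau}c_k+U(\y_\tau)\Big]\le\J(\x,\pi).
\]
The last inequality holds because every tail of $\pi$ is a policy. Thus $U\ge w$ on
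$L$. The nodes accepted at this step have $w=u$, so $u=U$ on the enlarged set $P$.

If the method stops with $L\neq\emptyset$, then no mode of a node in $L$ meets $P$,
since a control $(m,\e_j)$ with $\z_j\in P$ would give a finite label. So $\T$ cannot
be reached from $L$, and $U=+\infty=u$ there. Hence $u=U$ everywhere and $\mu$ is
optimal.

(b) By the last paragraph, $U$ is finite. Let $\mu^*$ be optimal and stationary, let
$\mu^*(\x)=(m,\xi^*)$, and put $W_j=U(\z_j)$. Using $(m,\xi)$ at time $0$ and $\mu^*$
afterwards costs $F(\xi,W)$. This is at least $U(\x)$, with equality at $\xi=\xi^*$.
So $\xi^*$ is a minimizer, and $U(\x)=V>U(\z_j)+\Delta$ whenever $\xi^*_j>0$.
\end{proof}

\begin{remark}[\emph{Buckets are not revisited}]
After the bucket $[k\Delta,(k+1)\Delta)$ is accepted, every remaining node has
$U\ge w\ge(k+1)\Delta$. Each of its later finite labels is the cost of a policy (one
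step, then $\mu$), and so is also at least $(k+1)\Delta$. Dial's method can therefore
scan the buckets once, in increasing order.
\end{remark}

\subsection{One lemma and three criteria.}
\label{ss:criteria}

Given $\delta\in\R$, extend $C-\delta$ from the simplex to the orthant by
\[
G(\zeta)=|\zeta|\,\Big(C\big(\zeta/|\zeta|\big)-\delta\Big),\qquad G(0)=0 .
\]
This function is continuous on $\Orth$ and positively homogeneous of degree one.

\begin{lemma}
\label{lem:main}
If $G$ is strictly increasing in each variable, the mode is absolutely
$\delta$-causal. If $G$ is non-decreasing in each variable, the mode is weakly
$\delta$-causal.
\end{lemma}

\begin{proof}
The function
\[
R(\zeta)=G(\zeta)+\sum_{i=1}^n\zeta_i\,(W_i+\delta-V)
\]
equals $F(\cdot,W)-V$ on $\Xi_n$. So it vanishes at every minimizer $\xi^*$, and by
homogeneity it is non-negative on $\Orth$. If $V\le W_j+\delta$, then $R$ is strictly
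increasing in $\zeta_j$, hence positive wherever $\zeta_j>0$. Therefore $\xi^*_j=0$.

For the second claim, apply the first to every $\delta'<\delta$; this adds
$(\delta-\delta')|\zeta|$ to $G$.
\end{proof}

The three cases below correspond to assumptions (A3), (A4)--(A5) and (A6)--(A7) in
\cite[\S3.3]{V}.

\begin{theorem}[Vladimirsky]
\label{thm:criteria}
Let $\delta\ge0$. Each of the following conditions makes the mode absolutely
$\delta$-causal.
\begin{enumerate}
\item[(i)] $C$ is concave on $\Xi_n$, and $\min_jC(\e_j)>\delta$.
\item[(ii)] $C$ extends to a continuously differentiable function on
$\Orth\setminus\{0\}$ that is positively homogeneous of some degree $d$, and
\[
\frac{\partial C}{\partial\xi_j}(\xi)-(d-1)\,C(\xi)>\delta
\qquad\text{for all $\xi\in\Xi_n$ and all $j$ with $\xi_j\neq0$.}
\]
\item[(iii)] $C$ is twice continuously differentiable, and
$\min_jC(\e_j)>\delta+\Lambda$. Here $\Lambda\ge0$ is an upper bound, over $\Xi_n$,
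for the eigenvalues of the Hessian form of $C$ restricted to the subspace
$\{v:\sum_iv_i=0\}$.
\end{enumerate}
With ``$\ge$'' in place of ``$>$'', each condition makes the mode weakly
$\delta$-causal. For concave $C$ we also have $V=\min_j\{C(\e_j)+W_j\}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main}, it suffices to show that $G$ strictly increases in each
$\zeta_j$.

\emph{Case (ii).} Here $G(\zeta)=|\zeta|^{1-d}C(\zeta)-\delta|\zeta|$. At a point of
$\Xi_n$, the product rule gives
\[
\frac{\partial G}{\partial\zeta_j}
=\frac{\partial C}{\partial\xi_j}-(d-1)\,C-\delta .
\]
By the hypothesis and the homogeneity of $G$, its $j$-th partial derivative is
positive wherever $\zeta_j>0$. Since $G$ is continuous, it strictly increases in
$\zeta_j$.

\emph{Cases (i) and (iii).} Put $\Lambda=0$ in case (i). For $\eta\in\Xi_n$, the
function
\[
s\longmapsto C\big((1-s)\eta+s\e_j\big)-\delta-\Lambda s^2
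\]
is concave on $[0,1]$; in case (iii) this is because $\|\e_j-\eta\|^2\le2$. It equals
$G(\eta)$ at $s=0$ and is positive at $s=1$. Since it lies above its chord and
$\Lambda s^2\ge0$,
\[
G\big((1-s)\eta+s\e_j\big)>(1-s)\,G(\eta)\qquad\text{for } 0<s\le1 .
\]
Given $a\ge0$ and $r>0$, take $s=r/(a+r)$ and multiply by $a+r$. This gives
$G(a\eta+r\e_j)>G(a\eta)$, as required.

Under the non-strict hypotheses, the same lines show that $G$ is non-decreasing.
Finally, for concave $C$ we have $F(\xi,W)\ge\sum_j\xi_j\,(C(\e_j)+W_j)$, with
equality at each $\e_j$. This gives the formula for $V$.
\end{proof}

Theorems~\ref{thm:global} and~\ref{thm:criteria} together give the main result of
\cite{V}. Different modes may satisfy different criteria.

\begin{remark}[\emph{The endpoint of the concave criterion}]
For concave costs, \cite{V} asserts absolute $\delta$-causality with
$\delta=\min_jC(\e_j)$. The proof there yields $V\ge W_j+\delta$, and the strict
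inequality is false: for $C\equiv1$ and $W=0$ we have $V=1=W_j+\delta$.
Theorem~\ref{thm:criteria} gives the non-strict inequality at this $\delta$ and the
strict one at every smaller $\delta$. By Theorem~\ref{thm:global}(a), Dial's method
may still use the full bucket width claimed in \cite{V}.
\end{remark}

\section{An MSSP arising from the Eikonal equation.}
\label{s:HJB}

It can be easier to check the monotonicity of $G$ than any of the three criteria.
Consider the semi-Lagrangian discretization of the Eikonal equation with speed
$0<f\le F_2$ on a simplicial mesh \cite[\S4]{V}. A mode of an interior node $\x$ lists
the other vertices $\z_i$ of a simplex containing $\x$. Its cost is
\[
C(\xi)=\frac{1}{f(\x)}\Big\|\sum_i\xi_i\bv_i\Big\|,\qquad \bv_i=\z_i-\x .
\]
Suppose that, in every such mode, the $\bv_i$ have length at least $h>0$ and pairwise
angles at most $\beta\le\pi/2$. Put $\delta=h\cos\beta/F_2$. For
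$\bv=\sum_i\zeta_i\bv_i$ with $\zeta\in\Orth$, we have
\[
\bv\cdot\bv_j\ \ge\ h\cos\beta\sum_i\zeta_i\|\bv_i\|\ \ge\ h\cos\beta\,\|\bv\| .
\]
Projecting onto the direction of $\bv$ gives
$\|\bv+r\bv_j\|\ge\|\bv\|+rh\cos\beta$ for $r\ge0$; this also holds when $\bv=0$.
So $G(\zeta)=\|\bv\|/f(\x)-\delta|\zeta|$ is non-decreasing in each variable, and the
mode is weakly $\delta$-causal.

Each boundary node moves directly to $\T$ at a given exit cost. Adding one constant to
all exit costs adds the same constant to $U$ at every mesh node, so we may assume that
these costs exceed $\delta$. Theorem~\ref{thm:global} now justifies Dijkstra's method
for $\beta\le\pi/2$, and Dial's method with bucket width $h\cos\beta/F_2$ for
$\beta<\pi/2$. This is the width found in \cite{V}.

\section{Conclusions.}

The three criteria of \cite{V} are three tests for the monotonicity of one function,
and that monotonicity gives causality in a few lines. Derivatives enter only to read
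the hypotheses that are stated in terms of them. The non-strict versions of the
criteria already suffice for Dijkstra's method, and for Dial's method when the
resulting width is positive.

The argument uses the multimode structure when it concludes that $R\ge0$ on the whole
orthant: the controller must be able to drop a successor and keep the relative odds of
the others. It therefore says nothing about problems in which the randomness cannot be
avoided.

\end{document}
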